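# Identifying Conditional Interventional Distributions with Continuous Measurements and Measurable Mechanisms Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser and Pearl reduced the identification of a conditional effect $P_x(y|w)$ to that of an unconditional effect, and obtained the polynomial-time algorithm **IDC**. We show that this reduction does not survive the passage to continuous measurements. In our setting the treatments have finite domains, all other observed variables are continuous, the mechanisms are measurable, and the observed distribution has a positive density. Here **IDC** can succeed on effects that are not identifiable. We give a necessary and sufficient graphical condition for identifiability and prove that deciding it is PSPACE-complete, while the unconditional problem stays polynomial. For densities bounded above and away from zero we give a second complete condition, which can be tested in polynomial time.

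## 1 Introduction

This paper concerns the prediction of an outcome $Y$ under an action $do(x)$, given measurements $W$, from a causal diagram $G$ and an observed distribution $P$. For finite domains the problem was solved in [Shpitser & Pearl, 2006b], following [Tian, 2004]. The **IDC** algorithm turns as many measurements as possible into actions by rule 2 of $do$-calculus. It then calls the algorithm **ID** for unconditional effects [Shpitser & Pearl, 2006a], [Huang & Valtorta, 2006]. A completeness proof for strictly positive distributions appears in [Kivva, Etesami, & Kiyavash, 2023].

Continuous variables are known to need care. [Gill & Robins, 2001] showed that the g-formula depends on the chosen versions of conditional distributions, and imposed continuity to fix a choice. Measure-theoretic forms of $do$-calculus and **ID** are developed in [Forré, 2021] and [Chen, 2026]. Their equalities hold up to null sets of a specified measure, under absolute continuity conditions. They leave open which conditional effects are determined by $G$ and $P$ at the measurements that actually occur after the action.

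We answer this question when the treatments are finite, all other observed variables are continuous, and the mechanisms are only assumed measurable. The answer depends on what is assumed about the density of $P$.

| Models | $P_x(y)$ | $P_x(y\mid w)$ |
|---|---|---|
| finite, positive (known) | **ID** succeeds | **IDC** succeeds; polynomial time |
| continuous, density bounded above and away from zero | **ID** succeeds | direct alarm criterion; polynomial time |
| continuous, positive density | **ID** succeeds | alarm criterion; PSPACE-complete |

Each condition in the last column is strictly stronger than the one above it. In the last row, conditional identification has no polynomial-time reduction to unconditional identification unless P = PSPACE. The hard instances have one treatment, one measurement and one outcome, and on every one of them **IDC** reports that $P_x(y|z)=P(y|z)$.

## 2 Motivation: Measurements That the Data Never Show

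A test taken after treatment can return a value that was never seen on record. With finite domains, positivity of $P$ rules this out. With continuous domains it does not.

> (a) $X\to Z\to Y$, and $X\leftrightarrow Z$.
>
> (b) $X\to Z_1\to B_1$, $\;Z_2\to B_2$, $\;X\leftrightarrow Z_2\leftrightarrow Z_1$, and $B_1\leftrightarrow B_2$.
>
> (c) Diagram (b), together with $B_1\to Y\leftarrow B_2$.
>
> Figure 1: Three diagrams.

Diagram (a) is the opening example of [Shpitser & Pearl, 2006b], where $P_x(y|z)=P(y|z)$. Let $U$ be a fair bit and let $X=U$. Let $Z$ be uniform on $[0,1]$ if $X=U$, and let $Z=1/2$ otherwise. Let $Y$ be an independent uniform if $Z\ne1/2$, and a constant $\beta$ otherwise. Then $P$ is uniform for every $\beta$. Under $do(x)$, half of all patients have $Z=1/2$, and their outcome is $\beta$. No version of $P(y|z)$ is right for all these models. This does not contradict the finite theorem, but it marks a limit of that theorem.

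One might conclude that unseen measurements always destroy identifiability. Diagram (b) shows otherwise. Again let $X=U$. Let $Z_1$ copy a shared uniform variable if $X=1$, let $Z_2$ copy it if $U=0$, and let each be a private uniform otherwise. The two are independent in the data, yet under $do(X=1)$ they are equal with probability $1/2$. Even so, we will see that $P_x(b_1,b_2|z_1,z_2)$ is identifiable. No single mechanism can notice the coincidence.

A coincidence that nobody notices can still be passed on. Put $B_i=\alpha+\gamma Z_i$, with shared independent standard Gaussians $\alpha,\gamma$. The data have a positive density, and $Z_1=Z_2$ forces $B_1=B_2$. In diagram (c), $Y$ can react to this event, so $P_x(y|b_1,b_2)$ is not identifiable. Our criterion tracks how such coincidences travel from one set of nodes to another.

## 3 Notation and Definitions

Let $G$ be an acyclic diagram with directed and bidirected arcs on a node set $V$, and fix a topological order. Capital letters denote node sets, or single nodes in examples, and $V_S$ denotes the variables indexed by $S$. A nonempty set is *connected* if its own bidirected arcs connect it. The *components* of a set are its maximal connected subsets, that is, its C-components. For $S\subseteq T$, $An_T(S)$ is the set of nodes with a directed path to $S$ inside $T$, including $S$ itself.

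A *model* has finitely many independent exogenous variables. The children of each are pairwise joined by bidirected arcs. Each node obeys $V_v=f_v(V_{Pa(v)},U_v)$, where $U_S$ denotes the exogenous parents of $S$. All spaces are standard Borel and all $f_v$ are Borel.

Let $\lambda=\prod_v\lambda_v$ be the product of the marginals of $P$. We call $P$, and the model, *positive* if $P$ and $\lambda$ have the same null sets. We call them *bounded* if $dP/d\lambda$ lies between two positive constants.

The sets $X,Y,W$ are disjoint and $Y\neq\emptyset$. **Throughout, variables in $X$ have finite domains and all other observed variables have atomless marginals.** The domains are not otherwise prescribed. A Borel bijection makes any atomless variable uniform on an interval, or on the circle $\mathbb R/\mathbb Z$ [Kechris, 1995, Theorem 17.41].

For $T\subseteq V$, let $\mu_T$ be the regime in which the nodes of $T$ follow their mechanisms, and each other node $v$ is drawn independently from $\lambda_v$. Thus $\mu_V$ is the observational regime. The regime $\mu_{V\setminus X}$ randomizes the treatments, and gives $P_x$ when conditioned on $V_X=x$.

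**Definition 1 (identifiability)** *$P_x(y|w)$ is identifiable in a class of models if, for each $P$, one kernel $\kappa(dy|x,w)$ is a conditional distribution of $V_Y$ given $V_{X\cup W}$ under $\mu_{V\setminus X}$ in every model of the class with observed distribution $P$.*

The kernel need not be right at every $w$. It must be right for almost every patient who receives the action.

## 4 Hedges and the Finite Case

We first put the known results in the form that we need.

**Definition 2 (funnel, hull)** *Let $S$ be connected. A funnel of $S$ is a set $T\supseteq S$ with $An_T(S)=T$. The hull $\langle S\rangle$ is the union of the connected funnels of $S$. A connected set $S\subseteq V\setminus X$ is hedged if $\langle S\rangle$ meets $X$.*

The hull is itself a connected funnel. It is the intrinsic closure of [Evans & Richardson, 2019]. Call a set *reachable from $B$* if it is obtained from $B$ by repeatedly passing to an ancestral subset, or to a union of components, of the current set.

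**Lemma 1** *(a) Every hull is reachable from $V$, and is computable in polynomial time. (b) Let $T$ be reachable from $V\setminus X$, and let $S\subseteq T$ be connected and not hedged. Then $\langle S\rangle\subseteq T$. If $S$ is a component of $T$, then $\langle S\rangle=S$. (c) A connected subset of $V\setminus X$ that contains a hedged set is hedged.*

*Proof:* If the current set contains a connected funnel of $S$, then any step that keeps $S$ keeps that funnel. This gives (b). For (a), start from $V$ and alternately keep the ancestors of $S$ and the component of $S$. The process stops at a connected funnel that contains all others. For (c), if $S\subseteq S'$ then $\langle S\rangle\cup S'$ is a connected funnel of $S'$. □

**ID** succeeds on $P_x(y)$ exactly when every component of $An_{V\setminus X}(Y)$ is its own hull; see [Richardson et al., 2023].

Put $A=An_{V\setminus X}(Y\cup W)$. A *link* is a bidirected arc inside $A$, or a directed arc inside $A$ whose tail is not in $W$. Let $R$ consist of $Y$ and all nodes joined to $Y$ by a chain of links, ignoring direction. Put $N=An_{V\setminus X}(R)$. The set $R$ is a union of components of $A$, and every arc between $R$ and $A\setminus R$ is directed with its tail in $W$.

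**Lemma 2** ***IDC** succeeds on $P_x(y|w)$ if and only if no component of $R$ is hedged.*

*Proof:* One tests d-separation by restricting to ancestors, deleting the arcs that leave conditioned nodes, and checking for disconnection [Darwiche, 2009, Theorem 4.1]. So rule 2 applies to a node of $W$ exactly when it lies outside $R$. By [Shpitser & Pearl, 2006b, Corollary 1], **IDC** calls **ID** on $P_{x,z}(y,w\setminus z)$ with $Z=W\setminus R$.

The ancestors of $Y\cup(W\setminus Z)$ in $V\setminus(X\cup Z)$ form the set $R$. Indeed, parents of $R$ lie in $R\cup X\cup Z$, and a shortest directed path in $A$ from a node of $R$ to $Y\cup W$ consists of links. By Lemma 1(b), a component of $R$ is its own hull exactly when it is not hedged. □

## 5 Identifiability with Continuous Measurements

A hedge lets the action cause an event that has probability zero in the data. The next definition describes the sets that such an event can reach.

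**Definition 3 (alarm)** *A connected set $S\subseteq V\setminus X$ is alarmed if either*

1. *$S$ is hedged, or*
2. *$S$ has a funnel $T\subseteq V\setminus X$ with at least two components, and every component of $T$ that does not contain $S$ is alarmed.*

*It is directly alarmed if 1 holds, or if 2 holds with all those components hedged. A node is treated as a one-element set.*

The recursion is well founded. The last node of $T$ lies in $S$, so the other components end earlier in the order.

**Theorem 1 (alarm criterion)** *With finite treatments and all other variables continuous, $P_x(y|w)$ is identifiable in positive models if and only if **IDC** succeeds and no node of $N$ is alarmed.*

**Theorem 2 (direct alarm criterion)** *With finite treatments and all other variables continuous, $P_x(y|w)$ is identifiable in bounded models if and only if **IDC** succeeds and no node of $N$ is directly alarmed.*

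*Proof:* See Appendix. □

In Fig. 1(a) the node $Z$ is hedged, so both criteria fail although **IDC** succeeds. In Fig. 1(b) the set $\{Z_1,Z_2\}$ is hedged and $\{B_1,B_2\}$ is alarmed, but no single node is alarmed. In Fig. 1(c) the node $Y$ is alarmed, but no node is directly alarmed. There $P_x(y|b_1,b_2)$ is identifiable in bounded models and not in positive models.

**Theorem 3** *The direct alarm criterion can be tested in polynomial time.*

*Proof:* Let $v$ be a node that is not hedged. Start with $T=An_{V\setminus X}(v)$. While $T$ has an unhedged component that does not contain $v$, delete it and keep the ancestors of $v$ in what remains. We claim that $v$ is directly alarmed exactly when the final $T$ is disconnected.

A disconnected final $T$ is a witness. Conversely, by Lemma 1(c), any witness stays inside $T$ at every step. The final $T$ then contains a hedged set $C$. If $T$ were connected, $T\cup\langle C\rangle$ would be a connected funnel of $v$ that meets $X$, which is excluded. □

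The full recursion is much harder to evaluate.

**Theorem 4 (lower bound)** *With finite treatments and all other variables continuous, deciding identifiability of $P_x(y|w)$ in positive models is PSPACE-complete. Hardness holds with one binary treatment, one measurement and one outcome.*

*Proof:* Definition 3 can be evaluated by trying every funnel and recursing to depth at most $|V|$. This takes polynomial space.

For hardness we reduce from quantified Boolean formulas [Stockmeyer & Meyer, 1973]. Take $Q_1t_1\cdots Q_nt_n\,\psi$, with $n\ge1$ and $\psi$ in conjunctive normal form. Add a dummy literal $\star$, the clause $\{\star\}$, and the clauses $\{t_i,\bar t_i\}$. Put $L_i=\{\star,t_1,\bar t_1,\dots,t_i,\bar t_i\}$.

For $\sigma\subseteq L_n$, let $\phi_n(\sigma)$ say that $\sigma$ meets every clause. For $\sigma\subseteq L_{i-1}$, put

$$\phi_{i-1}(\sigma)=\begin{cases}\phi_i(\sigma\cup\{t_i\})\vee\phi_i(\sigma\cup\{\bar t_i\})&\text{if }Q_i=\exists,\\ \phi_i(\sigma\cup\{t_i\})\wedge\phi_i(\sigma\cup\{\bar t_i\})&\text{if }Q_i=\forall.\end{cases}$$

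The formula is true exactly when $\phi_0(\{\star\})$ holds. Each $\phi_i$ is monotone. Moreover, $\phi_i(\sigma)$ forces $\sigma$ to contain $\star$ and, when $i\ge1$, one of $t_i,\bar t_i$.

*The diagram.* Take a node $c_j$ for each clause, with arcs $X\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_m$ and $X\to c_m$. Add disjoint *blocks*, each a bidirected clique. For $0\le i\le n$, block $K_i$ has a node $K_i[a]$ for each label $a\in L_i$. For $\ell\in\{t_i,\bar t_i\}$, block $B_\ell$ has a node $B_\ell[a]$ for each $a\in L_{i-1}\cup\{\ell\}$. Both $K_i$ and $B_\ell$ have *level* $i$. The remaining arcs are:

- $c_j\to K_n[a]$ whenever $a$ occurs in clause $j$;
- $K_i[a]\to B_\ell[a]$ for each label $a$ of $B_\ell$;
- $B_\ell[a]\to K_{i-1}[a]$ for $a\in L_{i-1}$;
- $B_\ell[\ell]\to K_{i-1}[\star]$ if $Q_i=\exists$, and $B_\ell[\ell]\to B_{\bar\ell}[\star]$ if $Q_i=\forall$;
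- $Z\to Y$, where $Z=K_0[\star]$.

The diagram is acyclic and has polynomial size. A connected set of clause nodes has no funnel in $V\setminus X$ other than itself. It is hedged exactly when it contains $c_1$ and $c_m$, that is, when it is the whole path. No other set is hedged.

We claim that a nonempty subset $S$ of a block of level $i$, with label set $\sigma$, is alarmed exactly when $\phi_i(\sigma)$ holds. We argue from $K_n$ down to $K_0$. A *witness* is a funnel as in case 2 of Definition 3.

*Case $S\subseteq K_n$.* A witness must consist of $S$ and all clause nodes. This set is a funnel exactly when $\sigma$ meets every clause.

*Case $S\subseteq B_\ell$.* If $\phi_i(\sigma)$ holds, then $S\cup K_i[\sigma]$ is a witness. Conversely, let $T$ be a witness that misses $B_{\bar\ell}$. Then $T\cap K_i$ is a nonempty alarmed subset of $K_i[\sigma]$, so $\phi_i(\sigma)$ holds. When $\star\notin\sigma$, every witness misses $B_{\bar\ell}$. It follows that neither $B_\ell[\ell]$ nor $B_{\bar\ell}[\bar\ell]$ is alarmed. For general $\sigma$, a witness could meet $B_{\bar\ell}$ only in the node $B_{\bar\ell}[\bar\ell]$, which would then be an unalarmed component. So every witness misses $B_{\bar\ell}$.

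*Case $S\subseteq K_{i-1}$.* A witness $T$ meets some $B_\ell$ of level $i$. The intersection is alarmed, so it contains $B_\ell[\ell]$, and its other labels lie in $\sigma$. Hence $\phi_i(\sigma\cup\{\ell\})$ holds. If $Q_i=\forall$, the only child of $B_\ell[\ell]$ lies in $B_{\bar\ell}$, so the same argument applies to $\bar\ell$. Thus $\phi_{i-1}(\sigma)$ holds. Conversely, if $\phi_{i-1}(\sigma)$ holds then $\star\in\sigma$. We obtain a witness by adding $B_\ell[\sigma\cup\{\ell\}]$ to $S$, for a successful $\ell$ if $Q_i=\exists$ and for both if $Q_i=\forall$.

By the claim, only $Z$ and $Y$ can be alarmed nodes, and $Z$ is alarmed exactly when the formula is true. The node $Y$ is alarmed exactly when $Z$ is. For $P_x(y|z)$ we have $R=\{Y\}$, so **IDC** succeeds. By Theorem 1, the effect is identifiable exactly when the formula is false. There is only one hedged set, so the counterexample in the Appendix gives $X$ a single bit. □

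## 6 Connections to Existing Algorithms

The new obstacle does not affect unconditional effects.

**Corollary 1** *In the setting of Theorems 1 and 2, $P_x(y)$ is identifiable if and only if **ID** succeeds on it. If **ID** succeeds on $P_x(y,w)$, then $P_x(y|w)$ is identifiable.*

*Proof:* Suppose that no component of $A$ is hedged. By Lemma 1(c) no subset of $A$ is hedged, so by induction none is alarmed. This gives the second statement. If $W=\emptyset$ then $R=A$, which gives the first. □

So **IDC** can err only where conditioning helps, that is, where it succeeds although **ID** fails on $P_x(y,w)$. Theorem 4 limits any repair.

**Corollary 2** *In the setting of Theorem 1, conditional identifiability has no polynomial-time reduction to unconditional identifiability unless P = PSPACE. Unless NP = PSPACE, neither identifiability nor its failure always has a certificate of polynomial size that can be checked in polynomial time.*

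*Proof:* Combine Theorem 4, Corollary 1, and the closure of PSPACE under complement. □

Under these assumptions, there is no efficient analogue of Theorem 6 of [Shpitser & Pearl, 2006b]. There is also no efficiently checkable witness like the back-door hedge, and no sound and complete calculus with short, checkable derivations.

## 7 Conclusions

For finite treatments, continuous remaining variables and measurable mechanisms, we have characterized the identifiable conditional effects under two assumptions on the observed density. The problem is polynomial for densities bounded above and away from zero, and PSPACE-complete for positive densities.

We have not treated diagrams that mix finite and continuous measurements, or models whose mechanisms are assumed continuous. Our general counterexamples give a treatment several bits, so prescribing binary domains for all treatments might make more effects identifiable. The lower bound is unaffected by that restriction.

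## Appendix

### A. Sufficiency

We perturb the inputs of a component so that they avoid null sets, and then let the perturbation vanish. The underlying idea, that a function given almost everywhere can have a determined trace on a singular measure, comes from the theory of virtual continuity [Vershik, Zatitskiy, & Petrov, 2014]. The first two lemmas are measure-theoretic forms of the C-component factorization of [Tian & Pearl, 2002]; compare [Forré, 2021] and [Chen, 2026]. Fix a positive $P$, and make each continuous variable uniform on the circle.

**Lemma 3** *Let $U$ and $\xi$ be independent. Let $H_j=g_j(U,H_{<j})$ for $j\in J$, and let every other term of a finite sequence $H$ be a function of $(\xi,H_{<j})$. Then the law of $U$ given $(\xi,H_{\le j})$ is a kernel $\pi_j(\cdot|H_{\le j})$. For $j\in J$, the law of $H_j$ given $(\xi,H_{<j})$ is a kernel $k_j(\cdot|H_{<j})$. These kernels depend only on $J$, the $g_j$ and the law of $U$.*

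*Proof:* Let $\pi_0$ be the law of $U$. For $j\notin J$, put $\pi_j=\pi_{j-1}$. For $j\in J$, consider the law of $(g_j(U,h),U)$ under $\pi_{j-1}(\cdot|h)$. On standard Borel spaces it disintegrates as $k_j\otimes\pi_j$, measurably in $h$ [Kallenberg, 2017, Theorem 1.25]. Induction on $j$ finishes the proof. □

For a node set $C$, let the *history* $H_C$ list the values of $C\cup Pa(C)$ in order. Lemma 3 with $U=U_C$ gives kernels $k_c$ for $c\in C$. They are valid in every regime in which no active mechanism outside $C$ uses $U_C$. Write $Q[T]$ for the law of the observed variables under $\mu_T$.

**Lemma 4** *If $T$ is reachable from $V$, then $Q[T]$ is determined by $P$ and is equivalent to $\lambda$. If $P$ is bounded, then $dQ[T]/d\lambda$ lies between two positive constants.*

*Proof:* This holds for $T=V$. Suppose that it holds for $T$. Passing to an ancestral subset replaces the removed variables by independent draws and keeps the law of the rest. This preserves all three properties.

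Now let $C$ be a union of components of $T$. For $c\in C$, the kernel $k_c$ is the conditional law of $V_c$ given its predecessors under $Q[T]$. So, at $\lambda$-almost every history, it is determined by $P$ and equivalent to $\lambda_c$, with two-sided bounds in the bounded case. The law $Q[C]$ is the ordered product of these kernels and the $\lambda_v$ for $v\notin C$. The properties follow by induction along the order. □

Let $T$ be reachable from $V\setminus X$. A *system* $\mu_T^\theta$ modifies $\mu_T$ in two ways. First, each component takes its mechanisms, and an independent copy of its exogenous variables, from some model with observed distribution $P$. Second, each component $C$ reads each continuous variable $z\notin C$ as $V_z+\theta_{C,z}$. All shifts $\theta$ use the same underlying randomness.

A system on $T$ restricts to a system on any set reachable from $T$. Histories record values as they are read. The *view* of a connected set $S\subseteq T$ is $(H_S,U_S)$.

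**Lemma 5** *Let $C$ be an unhedged component of a system, and let $\xi$ be all randomness other than $U_C$. There is a Borel function $q$ of $H_C$, not depending on $\theta$, with the following properties.*

*(a) It is finite $\lambda$-almost everywhere, and at most a constant $K$ almost everywhere if $P$ is bounded.*

*(b) Given $\xi$, the law of $V_C$ restricted to $\{q<\infty\}$ has density $q$ with respect to $\lambda_C$. One $q$ serves any two choices of the model that supplies $C$.*

*(c) Suppose that the shifts of $C$ are drawn independently from distributions with densities, and are included in $\xi$. Then the law of $H_C$ is absolutely continuous with respect to $\lambda$.*

*Proof:* By Lemma 1, $C$ is reachable from $V$. Fix Borel conditional densities $q_c$ of $Q[C]$, which exist by Lemma 4. In either model, $k_c=q_c\lambda_c$ outside a Borel null set of initial segments of the history. Put $q=\infty$ if an initial segment lies in one of these sets, and $q=\prod_cq_c$ otherwise. Lemmas 3 and 4 give (a) and (b).

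For (c), proceed along the history. A treatment is finite. A shifted variable has a conditional density, because its shift is independent of its unshifted value and of the earlier history. A node of $C$ has a conditional density at almost every earlier history. □

A view is *uniformly dominated* by a probability measure $m$ if, for each $\varepsilon>0$, there is $\delta>0$ such that every set with $m$-measure below $\delta$ contains the view with probability below $\varepsilon$, for all $\theta$.

**Lemma 6** *If the view of each node of a system is uniformly dominated by some measure, then each $V_v$ is continuous in probability as a function of $\theta$.*

*Proof:* By induction along the order, the arguments of $f_v$ are continuous in probability. By Lusin's theorem, $f_v$ is uniformly continuous on a compact set whose complement has $m$-measure below $\delta$. For every $\theta$, the arguments lie in this set with probability above $1-\varepsilon$. □

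**Lemma 7** *Take a system on $T$ and a connected $S\subseteq T$. Assume either that*

*(i) $S$ is not alarmed, or*

*(ii) $P$ is bounded, $S$ is a single node, and no node of $T$ is directly alarmed.*

*Then the view of $F=\langle S\rangle$ is uniformly dominated by its law under $\mu_F$.*

*Proof:* By Lemma 1(b), $F\subseteq T$. We use induction on $|T|$. If $T$ is not a funnel of $S$, restrict to $An_T(S)$, which does not change the view. If $T$ is a connected funnel, then $T=F$. In that case the shifts act on independent uniform variables and do not change the law of the view.

Otherwise $T$ is a disconnected funnel. It has a component $C$, not containing $S$, that is unalarmed in case (i) and unhedged in case (ii). In both cases $\langle C\rangle=C$ and Lemma 5 applies. The set $An_T(C)$ omits the last node of $T$, so the induction hypothesis applies to it.

Let $B$ be an event about the view of $F$. This view is a function of $(\xi,V_C)$. It is the same function in the system on $T\setminus C$, where $V_C$ is drawn from $\lambda_C$.

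In case (i), Lemma 5(b) gives, for every $t$,

$$\mu_T^\theta(B)\le t\,\mu_{T\setminus C}^\theta(B)+\mu_T^\theta(q>t).$$

By induction the view of $C$ is uniformly dominated by its law under $\mu_C$, where $q$ is almost surely finite. So the last term tends to zero as $t\to\infty$, uniformly in $\theta$. The induction hypothesis for $T\setminus C$ completes this case.

In case (ii), induction and Lemma 6 show that $V_C$ is continuous in $\theta$. Draw the shifts of $C$ uniformly from small intervals around their given values. By Lemma 5, the law of $(\xi,V_C)$, with these shifts averaged out, is at most $K\cdot\mathrm{law}(\xi)\otimes\lambda_C$. Shrink the intervals. The inequality persists for nonnegative bounded continuous test functions, and hence for measures. Thus $\mu_T^\theta(B)\le K\mu_{T\setminus C}^\theta(B)$, and induction again completes the proof. □

*Proof of sufficiency in Theorems 1 and 2:* Assume the relevant criterion. By Lemmas 6 and 7, every system on $N$ is continuous in $\theta$.

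Take a system on $A$ with zero shifts, and a component $D$ of $R$. By Lemma 2, $D$ is not hedged. We claim that changing the model that supplies $D$ does not change the law of $V_{X\cup A}$. Give $D$ independent shifts, uniform on $[0,\varepsilon]$. By Lemma 5, both choices give the same law of $(\xi,V_D)$. Since $N$ is ancestral in $A$ and contains $D$, continuity lets us send $\varepsilon$ to zero. The variables $V_{X\cup A}$ are a fixed function of $(\xi,V_D)$, which proves the claim.

Fix one model $M_0$ with observed distribution $P$, and let $M$ be any other. By the claim, we may give all components of $R$ their mechanisms from $M_0$ without changing the law of $V_{X\cup Y\cup W}$ under $\mu_{V\setminus X}$ in $M$.

Now apply Lemma 3 to the sequence $V_{X\cup W}$, with $J=W\cap R$ and $U=U_R$. Its hypotheses hold because every arc between $R$ and $A\setminus R$ has its tail in $W$. Thus the law of $U_R$ given $V_{X\cup W}$ is a kernel that depends only on $M_0$. Since $V_Y$ is a function of $(U_R,V_{X\cup W})$ determined by $M_0$, we obtain one kernel $\kappa$ that serves every $M$. □

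### B. Necessity

We build models in layers. Each layer adds coordinates to some variables, uses fresh exogenous variables, and leaves earlier coordinates unchanged. At the end, each non-treatment receives a private uniform coordinate, and each unused treatment receives a private fair bit.

A quantity is *local to $v$* if it is a function of the arguments of $f_v$. A *trigger* on a connected set $S$ is a family of events $E_v$, local to the nodes $v\in S$, whose intersection is null under $\mu_V$ but not under $\mu_{V\setminus X}$. The next lemma adapts the back-door construction of [Shpitser & Pearl, 2006b].

**Lemma 8** *If a positive (bounded) model has a trigger on a connected $S\subseteq R$, then $P_x(y|w)$ is not identifiable in positive (bounded) models.*

*Proof:* Join a bidirected spanning tree of $S$ to a node $y\in Y$ by a shortest chain of links, possibly empty. Call the resulting tree $\Gamma$. Put a fair bit on each of its edges. On a bidirected arc the bit is exogenous. On a directed arc it is generated and stored by the tail, which is not in $W$.

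Each node $v$ of $\Gamma$ stores a bit $c_v$, the sum modulo 2 of its incident edge bits and a private noise bit. The noise is fair if $v\in S$ and $E_v$ fails, and is Bernoulli$(1/3)$ otherwise. In model $M^\beta$, for $\beta\in\{0,1\}$, one fixed node $s\in S$ also adds $\beta$. Copy each $c_v$ along a shortest directed path in $A$ to $Y\cup W$, with an independent Bernoulli$(1/3)$ flip at each step. Call the last copy $c'_v$. If $v\in Y\cup W$, then $c'_v=c_v$.

Each new coordinate takes either value with conditional probability at least $1/3$. So positivity and boundedness are preserved.

Under $\mu_V$, almost surely some $E_v$ fails. Flip the fair noise of the first such $v$, and flip the edge bits on the path in $S$ from $s$ to $v$. This preserves the exogenous law and exchanges the observed values of the two models. So they have the same $P$.

Under $\mu_{V\setminus X}$, the edge bits make the $c'_v$ with $v\ne y$ independent fair bits, independent of earlier layers. These include all new coordinates of $W$. So $V_{X\cup W}$ has the same law in both models. However,

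$$\mathbb E\,(-1)^{\sum_vc'_v}=(-1)^\beta\,3^{-r}\,\mu_{V\setminus X}\Big(\bigcap_{v\in S}E_v\Big),$$

where $r$ counts the noise bits and flips. So the laws of $V_{X\cup Y\cup W}$ differ, and no kernel serves both models. □

**Relays.** To make triggers we extend the parity model of a hedge, using the secure summation of [Chaum, 1988]. Let $T$ be a funnel of $S$, with components $T_0\supseteq S,T_1,\dots,T_m$. Work in an abelian group. Each $u\in T\setminus T_0$ has a local *input* $\eta_u$, and $\eta_u=0$ on $T_0$.

Contract $S$ to one node and choose a bidirected spanning tree of each component. Orient its arcs, and put an independent exogenous *key* on each. Each $u\in T\setminus S$ chooses a child in $T$. For $v\in T$ define the local quantities

$$a_v=\eta_v+(\text{keys entering }v)-(\text{keys leaving }v),\qquad s_v=a_v+\sum_{u\text{ chose }v}b_u.$$

Here $b_u$ is a new coordinate of $u\in T\setminus S$, with mechanism $b_u=s_u$. The keys cancel in the sum over $T$, so in every regime

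$$\sum_{v\in S}s_v=\sum_{u\in T}\eta_u+\sum_{u\in T\setminus S}(b_u-s_u).\tag{1}$$

Under $\mu_V$, the vector $b$ is a unitriangular transform of $(a_u)_{u\in T\setminus S}$. On a tree, the keys correspond bijectively and additively to the net flows at all nodes but one. For $T_0$ we omit the contracted node. For $j\ge1$, the omitted value is determined by $\sum_{T_j}a_u=\sum_{T_j}\eta_u$. This gives the following fact, conditionally on the exogenous variables of earlier layers.

(2) *If the keys are uniform, and the sums $\sum_{T_j}\eta_u$ for $j\ge1$ are independent and uniform, then $b$ is uniform. For independent Gaussian inputs, the same holds with "nondegenerate Gaussian" in place of "uniform".*

**Lemma 9** *For each hedged set $S$ there is a layer of observationally uniform bits with local bits $s_v$, $v\in S$, whose sum is $0$ under $\mu_V$ and is a fair bit under $\mu_{V\setminus X}$. In particular, $S$ has a trigger.*

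*Proof:* Use the relay on $T=\langle S\rangle$ over $\mathbb Z_2$, with fair keys. By (2) the layer is uniform. By (1) the sum is $0$ under $\mu_V$, and is $\sum_{u\in T\cap X}(b_u-s_u)$ under $\mu_{V\setminus X}$. In the latter regime, the bit $b_u$ of the last treatment in $T$ is fair and independent of all other terms. For the trigger, choose a value $(t_v)$ of $(s_v)$ that has odd sum and positive probability, and put $E_v=\{s_v=t_v\}$. □

Layers of this kind for different hedged sets are independent in both regimes. They are the only layers that give coordinates to treatments.

A *test* on $S$ is a polynomial in finitely many real quantities, each local to a node of $S$. The next proof encodes the vanishing of a test as a loss of rank, in the manner of [Valiant, 1979] and [Ishai & Kushilevitz, 2000].

**Lemma 10** *There is a positive model in which every alarmed set $S$ has a test $p_S$ such that all tests are almost surely nonzero under $\mu_V$, and all vanish together with positive probability under $\mu_{V\setminus X}$.*

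*Proof:* For each hedged $S$, use Lemma 9 and put $p_S=1+\prod_{v\in S}(-1)^{s_v}$. By independence, the event $\Omega$ that all these tests vanish has positive probability under $\mu_{V\setminus X}$. We treat the other alarmed sets in order of their last nodes, and make each new test vanish on $\Omega$.

First write any test on $\{v_1,\dots,v_k\}$ as $p=\sum_i\prod_{h=1}^kg_{ih}$, with $g_{ih}$ local to $v_h$. Consider the homogeneous linear equations

$$\tau_{ih}=g_{ih}\tau_{i,h-1}\quad(1\le h\le k),\qquad\sum_i\tau_{ik}=0,$$

in which every $\tau_{i0}$ denotes the same unknown $\tau_0$. A solution is determined by $\tau_0$, subject to $\tau_0p=0$. So the coefficient vectors of the equations span their whole space exactly when $p\ne0$. Each coefficient vector is local to one node, which we call its owner.

Now let $S$ be alarmed through a funnel $T\subseteq V\setminus X$, whose other components $T_1,\dots,T_m$ already have tests. Let the coefficient vectors for $T_j$ lie in $\mathbb R^{d_j}$, and put $\mathbb R^d=\bigotimes_j\mathbb R^{d_j}$. The owner of a coefficient vector $c$ for $T_j$ receives all tensors that have $c$ in position $j$ and standard basis vectors elsewhere. Each node $u\in T\setminus T_0$ forms $d$ combinations of its tensors, with independent private standard Gaussian weights. These are the columns of a $d\times d$ matrix $\eta_u$.

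Run the relay on $T$ over $d\times d$ matrices, with these inputs and standard Gaussian keys. Put

$$p_S=\det\sum_{v\in S}s_v.$$

Since $T$ misses $X$, equation (1) gives $p_S=\det\sum_u\eta_u$ in both regimes.

Under $\mu_V$, every $p_{T_j}$ is almost surely nonzero, so the tensors for each $T_j$ span $\mathbb R^d$. Given earlier layers, each $\sum_{T_j}\eta_u$ is therefore a nondegenerate Gaussian matrix. By (2), the new coordinates have a positive conditional density, so the model stays positive. Since $m\ge1$, also $p_S\ne0$ almost surely.

On $\Omega$, the equations for each $T_j$ have a nonzero solution $\tau^j$. The nonzero vector $\tau^1\otimes\cdots\otimes\tau^m$ is orthogonal to every tensor used, and hence to every column of $\sum_u\eta_u$. So $p_S=0$. □

**Lemma 11** *Every directly alarmed node $v$ has a trigger in a model with uniform $P$.*

*Proof:* If $v$ is hedged, use Lemma 9. Otherwise take a witnessing funnel, and give each of its hedged components $T_1,\dots,T_m$ an independent trigger by Lemma 9. Run the relay on the circle with uniform keys. Let $\eta_u=0$ if $E_u$ holds, and let $\eta_u$ be a private uniform otherwise.

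Under $\mu_V$, some $E_u$ fails in each $T_j$. So the layer is uniform by (2), and $s_v$ is uniform by (1). Under $\mu_{V\setminus X}$, all the $E_u$ hold with positive probability, and then $s_v=0$. Thus $\{s_v=0\}$ is a trigger. □

*Proof of necessity in Theorems 1 and 2:* If **IDC** fails, then a component of $R$ is hedged by Lemma 2. Lemmas 9 and 8 give a bounded counterexample.

Otherwise let $v\in N$ be alarmed, for Theorem 1, or directly alarmed, for Theorem 2. In the first case, $\{p_{\{v\}}=0\}$ is a trigger in the positive model of Lemma 10. In the second case, Lemma 11 gives a trigger in a bounded model.

Let $v$ store a new coordinate that is $0$ on its trigger and a private uniform otherwise. This preserves positivity and boundedness. The event that this coordinate is $0$ is a trigger on any child of $v$ outside $X$. Repeat along a directed path in $V\setminus X$ until the trigger reaches $R$, and apply Lemma 8. □

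## References

- Chaum, D. 1988. The dining cryptographers problem. *Journal of Cryptology* 1.
- Chen, L. 2026. Notes on Forré's notion of conditional independence and causal calculus for continuous variables. arXiv:2603.24333.
- Darwiche, A. 2009. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.
- Evans, R. J., and Richardson, T. S. 2019. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.
- Forré, P. 2021. Transitional conditional independence. arXiv:2104.11547.
- Gill, R. D., and Robins, J. M. 2001. Causal inference for complex longitudinal data: the continuous case. *Annals of Statistics* 29.
- Huang, Y., and Valtorta, M. 2006. Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*.
- Ishai, Y., and Kushilevitz, E. 2000. Randomizing polynomials. *FOCS*.
- Kallenberg, O. 2017. *Random Measures, Theory and Applications*. Springer.
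- Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.
- Kivva, Y., Etesami, J., and Kiyavash, N. 2023. On identifiability of conditional causal effects. arXiv:2306.11755.
- Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. 2023. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.
- Shpitser, I., and Pearl, J. 2006a. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Shpitser, I., and Pearl, J. 2006b. Identification of conditional interventional distributions. *UAI*. arXiv:1206.6876.
- Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. *STOC*.
- Tian, J. 2004. Identifying conditional causal effects. *UAI*.
- Tian, J., and Pearl, J. 2002. A general identification condition for causal effects. *AAAI*.
- Valiant, L. G. 1979. Completeness classes in algebra. *STOC*.
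- Vershik, A. M., Zatitskiy, P. B., and Petrov, F. V. 2014. Virtual continuity of measurable functions and its applications. *Russian Mathematical Surveys* 69.
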